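# Inference on Linear Regressions with Two-Way Unobserved Heterogeneity and Unmodelled Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a $\sqrt{NT}$-asymptotically normal estimator of the slope in a linear panel regression with nonparametric two-way heterogeneity, without a model for the covariates. Beyond exogeneity and bounded mean squares, the covariates need only stay away from matrices of rank $R$. If the heterogeneity has smoothness $p$ in a $d$-dimensional unit effect, the main requirement is $\sqrt{NT}R^{-p/d}\to0$, and we show that this cannot be weakened. We need no additivity, no spectral decay condition and no smoothness in the time effect, and $N$ and $T$ may grow at different rates. Under the covariate model of earlier work, the estimator has the oracle distribution with less smoothness than previously required. Incidental parameter biases are removed by a moment that is linear in each of several independent proxies for the unit effects.

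## 1 Introduction

The object of this paper is the slope $\beta_0\in\mathbb R^K$ in the panel regression
$$
Y_{it}=X_{it}'\beta_0+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}
$$
The function $g$ and the effects $\alpha_i$ and $\gamma_t$ are unknown, and the covariates may depend on the effects in any way.

For bilinear $g$ there are two routes to inference. Pesaran (2006) assumes that the covariates share the factor structure of the outcome. Bai (2009) and Moon and Weidner (2015) leave them unmodelled, subject to non-collinearity with low-rank matrices.

For nonparametric $g$, the second route has so far given only rates slower than $\sqrt{NT}$ (Freeman and Weidner, 2023). The $\sqrt{NT}$ limit theorems known to us follow the first route. They write
$$
X_{it}=g_X(\alpha_i,\gamma_t)+\eta_{it} \tag{2}
$$
and use an orthogonal moment whose bias is the product of the errors in estimating $g$ and $g_X$. In this way Freeman and Kristensen (2026a, Corollary 4) obtain the oracle limit. They require smooth additive $g$ and $g_X$, weakly dependent $\eta_{it}$, polynomially decaying singular values and $N\asymp T$. Their ratio $\rho$ of smoothness to dimension must exceed $8/3$.

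We make two contributions. The first is to complete the second route. Let $g$ have Hölder smoothness $p$ in $\alpha_i\in\mathbb R^d$ and separate different values of $\alpha_i$. Let the errors have $q$ moments, and let the covariates be non-collinear with matrices of rank $R$. Theorem 2 gives $\sqrt{NT}$ inference whenever
$$
\sqrt{NT}\,\big\{R^{-p/d}+(N^{1/q}T^{-1/2})^{p}\big\}\to0 . \tag{3}
$$
Theorem 1 shows that the first term is unavoidable. If $d\ge3$ and $q\ge12p/d$, the second term is redundant, so (3) is the exact threshold.

The second contribution is to strengthen the oracle result under (2). With $N\asymp T$ and enough moments, the same estimator has the oracle limit in two cases (Corollary 1):

- $p>\max\{d,2\}$ and $g_X$ is merely square integrable;
- $p>\max\{d,2\}/2$ and $g_X$ is as smooth as $g$.

For $d\ge2$ these conditions read $p/d>1$ and $p/d>1/2$. Neither case uses additivity, a spectral condition, or smoothness in $\gamma_t$.

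The difficulty is that, without a smooth $g_X$, the error in $g$ enters the moment linearly. The bias from estimating $\alpha_i$, which is of order $1/T$, must then be removed exactly. We group similar units, take out a local polynomial in estimated effects, and write the residual as a determinant. Each factor of each monomial is estimated from a separate block of periods. The determinant is linear in every factor, so their errors cause no bias.

Several ingredients have precedents. Proxies based on inner products between units appear in Zhang, Levina and Zhu (2017), grouping in Bonhomme, Lamadon and Manresa (2022), and local principal components in Feng (2023). Hausman et al. (1991) use repeated measurements in polynomial errors-in-variables models. Bonhomme, Jochmans, Newey and Weidner (2026) use determinants of independent copies of the data to construct higher-order orthogonal moments. Our two-way projection of the covariates is the analogue of Bai's.

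Among other approaches to (1), Beyhum and Mugnier (2025) use (2) with twice differentiable $g_X$ and injective sample averages. Chen and Freeman (2026) preserve heterogeneity that is specific to the covariates. Their theory for $g$ of infinite rank again uses additive smoothers and a product of errors, with $N\asymp T$. Armstrong, Weidner and Zeleneev (2022) allow for the remaining bias by widening the interval.

Section 2 gives the assumptions, the lower bound and the determinant identity. Section 3 defines the estimator, Section 4 develops its theory, and Section 5 concludes. Proofs are in the Appendix.

## 2 A framework for estimation of $\beta$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Let $\Gamma=(g(\alpha_i,\gamma_t))$ and $X\cdot b=(X_{it}'b)$.

Fix $p>1$ and put $r=\lceil p\rceil-1$. For a scalar or vector function $f$, let $|f|_r$ be the largest supremum norm of its derivatives of orders $0,\dots,r$. The norm $\|f\|_{C^p}$ adds the Hölder seminorm, with exponent $p-r$, of the derivatives of order $r$. The letters $c$ and $C$ denote generic positive constants.

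### 2.1 Assumptions

**Assumption 1 (Effects).** The sequences $\{\alpha_i\}$ and $\{\gamma_t\}$ are each stationary and ergodic, with marginal laws $\pi_\alpha$ and $\pi_\gamma$. The support $\Omega\subset\mathbb R^d$ of $\pi_\alpha$ is compact and convex with non-empty interior. For all $u>0$,
$$
\sum_{i,j\le N}\Pr(|\alpha_i-\alpha_j|\le u)\le C(N+N^2u^d). \tag{4}
$$

Bounded pairwise densities imply (4). The time effect may take values in any measurable space.

**Assumption 2 (Heterogeneity).** $\mathbb E\|g(\cdot,\gamma_t)\|_{C^p}^2\le C$, and $\mathbb E[\{g(a,\gamma_t)-g(a',\gamma_t)\}^2]\ge c|a-a'|^2$ for $a,a'\in\Omega$.

For a fixed $g$, the second condition says that $a\mapsto g(a,\cdot)$ is injective with a derivative of full rank. This is what makes eigenfunctions valid proxies in Freeman and Kristensen (2026a,b). We impose it in one direction only.

Let $\mathcal G$ be the $\sigma$-field generated by all covariates and effects.

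**Assumption 3 (Errors).**

(i) $\mathbb E[\varepsilon\mid\mathcal G]=0$. For some $q\ge4$ and all matrices $V$, $\mathbb E[|\langle V,\varepsilon\rangle|^q\mid\mathcal G]\le C\|V\|_F^q$.

(ii) $\|\varepsilon\|=O_P(\sqrt{N\vee T})$.

(iii) For a known gap $\Delta_T=o(T)$, the $\beta$-mixing coefficient given $\mathcal G$ between $\{\varepsilon_{it}:t\le s\}$ and $\{\varepsilon_{it}:t>s+\Delta_T\}$ is $o_P(1)$, uniformly in $s$. The same holds in the index $i$ with a gap $\Delta_N=o(N)$.

The inequality in (i) holds for independent errors with bounded $q$th moments and for absolutely summable linear filters of such errors. For independent units with uniformly geometrically $\beta$-mixing errors, (iii) holds with $\Delta_N=0$ and $\Delta_T=\lceil\log^2N\rceil$.

**Assumption 4 (Covariates).**

(i) $\max_iT^{-1}\sum_t|X_{it}|^2$ and $\max_tN^{-1}\sum_i|X_{it}|^2$ are $O_P(1)$.

(ii) For a sequence $R\le N\wedge T$, with probability approaching one, $\|X\cdot\delta-F\|_F^2\ge cNT$ for all unit vectors $\delta$ and all matrices $F$ of rank at most $R$.

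Part (ii) is the non-collinearity condition of Freeman and Weidner (2023). The covariates may be deterministic, strongly dependent, or driven by further latent variables.

The slope and the law of $(X,\varepsilon)$ given the effects may change with $(N,T)$. So may $g$, provided the $\gamma_t$ are i.i.d. and $\|g(\cdot,\gamma)\|_{C^p}\le C$ for all $\gamma$. Our results therefore hold along sequences of models.

Units and periods may be exchanged throughout. If Assumptions 1 and 2 hold in both directions, one can take $d$ to be the smaller of the two dimensions.

### 2.2 An unavoidable bias

A small multiple of a high-rank covariate can itself be a smooth function of the effects. This limits every procedure, even one that observes the effects.

**Theorem 1.** *Let $K=1$, and let the effects be independent and uniform on $[0,1]^d$ and $[0,1]^{d_\gamma}$, with $d\le d_\gamma$. Let $g$ be $C^p$ in both arguments and satisfy Assumption 2. Suppose $R\to\infty$ and $R\le c_0(N\wedge T)$, where $c_0>0$ depends only on the dimensions.*

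*There is a function $x$ with $\|x\|_{C^p}\le CR^{p/d}$ such that $X_{it}=x(\alpha_i,\gamma_t)$ satisfies Assumption 4. For a small constant $c_1>0$ and $b=c_1R^{-p/d}$, the models $(\beta_0,g)$ and $(\beta_0+b,\,g-bx)$ both satisfy Assumption 2 and generate identical data. Consequently:*

*(a) In one of the two models, any given estimator errs by at least $b/2$ with probability at least $1/2$.*

*(b) Unless $\sqrt{NT}R^{-p/d}\to0$, no $t$-ratio with a standard error of order $O_P((NT)^{-1/2})$ is asymptotically standard normal in both models.*

### 2.3 Removing incidental parameter biases

Consider $n$ units with an $n\times Q$ matrix $\Phi$ of basis functions and an $n\times Q$ matrix $\Psi$ of instruments. Define
$$
A(\Phi)=\det(\Psi'\Phi)\,\mathbb I_n-\Phi\,\mathrm{adj}(\Psi'\Phi)\,\Psi'. \tag{5}
$$
This is the instrumental-variables residual maker with its denominator cleared, so $A(\Phi)\Phi=0$. If $\phi_i'$ is row $i$ of $\Phi$, then for any $v\in\mathbb R^n$,
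$$
(A(\Phi)v)_i=\det\begin{pmatrix}\Psi'\Phi&\Psi'v\\ \phi_i'&v_i\end{pmatrix}.
$$
Hence $A(\Phi)$ is linear in each column of $\Phi$. If the columns are entrywise products of separate factors, it is linear in each factor. Independent mean-zero errors in the factors therefore leave its expectation unchanged, whatever their distribution and their dependence across units.

## 3 An estimator of $\beta$ and the unit effects

Put
$$
\sigma=N^{1/q}T^{-1/2},\qquad \bar h=R^{-1/d}+\sigma,
$$
so that (3) reads $\sqrt{NT}\,\bar h^p\to0$. We assume throughout that $\bar h=O((NT)^{-c})$ for some $c>0$, which (3) implies.

Choose $\omega\to\infty$ with $\omega\le\log N$, and put $\tau=1/\log\omega$. When a result assumes (3), or (8) below, $\omega$ is taken to grow so slowly that the condition survives multiplication by $\omega^{2p+2}$.

Let $Q$ be the number of monomials of degree at most $r$ in $d$ variables, and let $L$ be the sum of their degrees. The panel is divided as follows.

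- The first $J=\lceil\log N\rceil$ units are *anchors*. After a gap $\Delta_N$, the remaining units form the set $\mathcal N$.
- The periods form consecutive blocks $\mathcal T_0,\dots,\mathcal T_{L+1}$, of lengths $T_\ell$, separated by gaps $\Delta_T$. The *pilot* block has $T_0=\lceil T/\omega\rceil$ periods. The other blocks share the rest equally, up to rounding.

One round of the procedure takes a pilot slope $\bar\beta$ and a bandwidth $h$.

### 3.1 First-step proxies and groups

Write $Z_{it}(b)=Y_{it}-X_{it}'b$. Let $W_\ell$ be the $T_\ell\times J$ matrix with entries $(JT_\ell)^{-1/2}Z_{jt}(\bar\beta)$, for $t\in\mathcal T_\ell$ and $j\le J$. The proxy for unit $i\in\mathcal N$ from block $\ell$ is
$$
\hat\lambda_{\ell i}(b)=T_\ell^{-1/2}\,W_\ell'\,(Z_{it}(b))_{t\in\mathcal T_\ell}\in\mathbb R^J .
$$
Select greedily a maximal $h$-separated subset of the points $\hat\lambda_{0i}(\bar\beta)$, and assign each unit to the nearest selected point. This partitions $\mathcal N$ into groups $I$ of sizes $n_I$.

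Within a group, let $y_{\ell i}(b)$ be the deviation of $\hat\lambda_{\ell i}(b)$ from its group mean, divided by $h$. Write $y_{0i}=y_{0i}(\bar\beta)$. Let $U$ hold the leading $d$ orthonormal eigenvectors of $S=n_I^{-1}\sum_{i\in I}y_{0i}y_{0i}'$, and let $\Phi_0$ be the $n_I\times Q$ matrix of monomials in $U'y_{0i}$.

Retain the group if the smallest eigenvalue of $\Phi_0'\Phi_0/n_I$ is at least $\tau$. In that case set
$$
\Psi=\Phi_0(\Phi_0'\Phi_0)^{-1},\qquad M_I=\mathbb I-\Phi_0\Psi'.
$$

### 3.2 Second-step moment

Fix a retained group and a block $\ell\ge1$. The subscript $I\ell$ denotes the submatrix on $I\times\mathcal T_\ell$.

Written out as products, the $Q$ monomials contain $L$ factors in total. Suppose factor $s$ is coordinate $j(s)$. Give each factor its own block $\ell(s)\notin\{0,\ell\}$, using the same assignment in every group, and set
$$
z^s(b)=\big([U'y_{\ell(s),i}(b)]_{j(s)}\big)_{i\in I}.
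$$
For $z=(z^1,\dots,z^L)$, let $\Phi(z)$ be the matrix of monomials formed from these factors. Write $A(z)=A(\Phi(z))$. For example, if $d=1$ and $r=2$, row $i$ of $\Phi(z)$ is $(1,\ z_i^1,\ z_i^2z_i^3)$, where superscripts index factors.

Let $M_\ell^W$ project onto the orthogonal complement of the columns of $W_\ell$. For each covariate put $\hat X_{I\ell}=M_IX_{I\ell}M_\ell^W$, and set $\hat X_{it}=0$ in all remaining cells. Define
$$
m_I(b)=\sum_{\ell=1}^{L+1}\big\langle\hat X_{I\ell},\,A(z(b))\,Z_{I\ell}(b)\big\rangle\in\mathbb R^K,\qquad
H_I=\sum_{i\in I}\sum_t\hat X_{it}\hat X_{it}',\qquad H=\sum_IH_I .
$$
The inner product is taken covariate by covariate, and $z(b)$ depends on $I$ and $\ell$.

Starting from $\bar\beta$, apply the update
$$
b\ \leftarrow\ b+H^{-1}\sum_Im_I(b) \tag{6}
$$
$\lceil\log(NT)\rceil$ times. The result is the output of the round. The groups, $W_\ell$, $U$, $\Psi$ and $\hat X$ stay fixed during these updates.

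### 3.3 Initialisation and rounds

Begin with the least squares estimator $\hat\beta_{LS}$, which minimises $\|Y-X\cdot b-F\|_F$ over $b$ and over $F$ of rank at most $\lfloor\sqrt R\rfloor$.

Put $\theta=(1+p)/2$, and let $k^*$ be the least integer with $\theta^{k^*-2}\ge5$. Rounds $k=1,\dots,k^*$ use the bandwidths and meshes
$$
h_k=\max\{\bar h^{\theta^{k-1}/5},\ \omega\bar h\},\qquad \mu_1=\omega\bar h^{1/4},\qquad \mu_{k+1}=\omega\{h_k^p+(NT)^{-1/2}\}.
$$
In round $k$, draw $\upsilon_k$ uniformly from $[0,1]^K$. Take as $\bar\beta$ the point of the grid $\mu_k(\mathbb Z^K+\upsilon_k)$ nearest to the current estimate. This is Le Cam's discretisation device (van der Vaart, 1998, Section 5.7) with a random shift.

The estimator $\hat\beta$ is the output of round $k^*$. Its variance is estimated, with quantities from that round, by
$$
\hat V=H^{-1}\Big\{\sum_Im_I(\hat\beta)m_I(\hat\beta)'\Big\}H^{-1}.
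$$

## 4 Asymptotic Theory

Assumptions 1–3 and 4(i) are maintained in this section.

### 4.1 First-step estimators

A crude rate is enough for the initial estimator.

**Lemma 1.** *Under Assumption 4(ii), $\hat\beta_{LS}-\beta_0=O_P(\bar h^{1/4})$.*

Let $\mathbf g_\ell(a)=T_\ell^{-1/2}(g(a,\gamma_t))_{t\in\mathcal T_\ell}$ and $\lambda_\ell(a)=W_\ell'\mathbf g_\ell(a)$. The proxies estimate $\lambda_\ell(\alpha_i)$, and the maps $\lambda_\ell$ are nearly equal smooth embeddings of $\Omega$.

**Lemma 2.** *Let $\bar\beta$ be nonrandom with $\sqrt\omega\,|\bar\beta-\beta_0|\to0$. For $\ell=0,\dots,L+1$:*

*(a) $\|W_\ell\|_F$, $\|\mathbf g_\ell\|_{C^p}$ and $\|\lambda_\ell\|_{C^p}$ are $O_P(1)$, and $|\lambda_\ell-\lambda_0|_r=o_P(1)$.*

*(b) With probability approaching one, $|\lambda_0(a)-\lambda_0(a')|\ge c|a-a'|$ on $\Omega$.*

*(c) $|M_\ell^W\mathbf g_\ell|_r=o_P(1)$.*

*(d) Uniformly in $b$, $\max_{i\in\mathcal N}|\hat\lambda_{\ell i}(b)-\lambda_\ell(\alpha_i)|\le O_P(1)\sqrt{T/T_\ell}\,(\sigma+|b-\beta_0|)$.*

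Call a round *regular* if $\bar\beta$ is nonrandom, $|\bar\beta-\beta_0|\le Ch/\omega$, and $\omega\bar h\le h\le\bar h^{1/5}$.

**Lemma 3.** *In a regular round there are $O_P(h^{-d})$ groups, $\max_In_I=o_P(N)$, and the discarded groups contain $o_P(N)$ units in total.*

### 4.2 Second-step moment

For a family $x=(x_I)$ indexed by groups, put $\|x\|_{\rm g}=|\sum_Ix_I|+(\sum_I|x_I|^2)^{1/2}$. Let $\xi_I=\sum_{i\in I}\sum_t\hat X_{it}\varepsilon_{it}$.

**Lemma 4.** *In a regular round,*
$$
m_I(b)=\xi_I-H_I(b-\beta_0)+B_I+e_I(b),
$$
*where $\|\xi\|_{\rm g}=O_P(\|\hat X\|_F)$ and $\sum_I|B_I|=O_P(\sqrt{NT}h^p)\|\hat X\|_F$. Uniformly over $|b-\beta_0|\le h/\sqrt\omega$,*
$$
\|e(b)\|_{\rm g}\le o_P(1)\,\|\hat X\|_F\,(1+\sqrt{NT}\,|b-\beta_0|).
$$

The term $B_I$ is the error of polynomial approximation alone. There is no bias of order $1/T$ or $1/N$.

### 4.3 Estimation of $\beta$

**Theorem 2.** *Suppose Assumption 4(ii) also holds.*

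*(a) With probability approaching one, $H\ge cNT\,\mathbb I_K$. Moreover,*
$$
\hat\beta-\beta_0=H^{-1}\sum_{it}\hat X_{it}\varepsilon_{it}+O_P\big((\omega\bar h)^p\big)+o_P\big((NT)^{-1/2}\big), \tag{7}
$$
*and the first term is $O_P((NT)^{-1/2})$.*

*(b) Suppose in addition that (3) holds and that, given $\mathcal G$, the rows of $\varepsilon$ are independent with covariance matrices at least $c\,\mathbb I_T$. Then $NT\hat V=O_P(1)$ and*
$$
\hat V^{-1/2}(\hat\beta-\beta_0)\to^d N(0,\mathbb I_K).
$$

Part (b) allows heteroskedasticity and serial correlation of unknown form.

To compare with Theorem 1, let $d\ge3$ and $q\ge12p/d$. Since $R\le T$, the condition $\sqrt{NT}R^{-p/d}\to0$ eventually forces $N\le T^{2p/d}$. Then $\sigma\le T^{-1/3}\le R^{-1/d}$, so (3) holds. The necessary condition of Theorem 1 is therefore sufficient. The same is true for every $d$ when $N\asymp T$ and $1/p+1/q<1/2$. Below the threshold, if $\sigma=O(R^{-1/d})$, the rate in (7) matches Theorem 1(a) up to the arbitrarily slowly growing factor $\omega^p$.

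We now return to the covariate model (2). Independence across units is not needed here.

**Assumption 5.** Equation (2) holds with a fixed square-integrable $g_X$, and $(\alpha_i,\gamma_t)$ has law $\pi_\alpha\otimes\pi_\gamma$. Each component of $\eta$ has operator norm $O_P(\sqrt{N\vee T})$, and
$$
\frac1{NT}\sum_{it}\eta_{it}\eta_{it}'\to^P\Omega_X>0,\qquad \frac1{\sqrt{NT}}\sum_{it}\eta_{it}\varepsilon_{it}\to^dN(0,\Sigma).
$$

**Corollary 1.** *Under Assumption 5, Assumption 4(ii) holds for every $R=o(N\wedge T)$. Fix such an $R$.*

*(a) If (3) holds, then $\sqrt{NT}(\hat\beta-\beta_0)\to^dN(0,\Omega_X^{-1}\Sigma\Omega_X^{-1})$.*

*(b) Suppose also that $\mathbb E\|g_X(\cdot,\gamma_t)\|_{C^p}^2<\infty$. Given the effects, let $\mathrm{vec}(\eta)$ have mean zero and a covariance matrix of norm at most $C$, and let $(\eta,\varepsilon)$ satisfy the mixing condition in Assumption 3(iii). Then the same limit holds with (3) replaced by*
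$$
\sqrt{NT}\,\bar h^p(\bar h^p+\sigma)\to0. \tag{8}
$$

Taking $N\asymp T$, $R=\lfloor N/\log N\rfloor$ and $q$ large gives the two thresholds stated in the Introduction.

**Remark 1.** Freeman and Kristensen (2026a) measure smoothness by a Sobolev index $s$ and require $s/d>8/3$. When the densities are bounded below, Sobolev embedding in the $d$-dimensional argument gives the first part of Assumption 2 for every $p<s-d/2$. Their range thus yields some $p>13d/6>\max\{d,2\}$, and lies within that of part (a).

Our regularity conditions differ from theirs. We use a convex support, (4), Assumption 4(i), $\beta$-mixing, a norm bound on $\eta$, and more than four moments near the thresholds.

Testing requires neither non-collinearity nor an initial estimator. Let $\hat X_I$ denote the rows of $\hat X$ in group $I$.

**Corollary 2.** *Let $K=1$, let the errors be as in Theorem 2(b), and choose any $R\le N\wedge T$ satisfying (3). To test $\beta_0=b$, compute $m_I(b)$ with $\bar\beta=b$ and $h=\omega\bar h$. If $\max_I\|\hat X_I\|_F/\|\hat X\|_F\to^P0$, then under the null*
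$$
\frac{\sum_Im_I(b)}{\{\sum_Im_I(b)^2\}^{1/2}}\to^dN(0,1).
$$

The ratio in the condition is observable. This result can be applied to covariates of low rank, such as treatment indicators.

### 4.4 Implementation

Any lower bound on the smoothness that satisfies the rate condition may be used as $p$.

The dimension $d$ can be estimated. Round $\hat\beta_{LS}$ to a randomly shifted grid of mesh $\log^{-3}N$. Let $\hat P$ be the share of ordered pairs in $\mathcal N$ whose pilot proxies lie within $u=1/\log N$ of each other. Lemma 2 and (4) give $\hat P=O_P(u^d)$. Partitioning $\Omega$ into $O(u^{-d})$ sets of diameter $cu$ and applying the Cauchy–Schwarz inequality gives $1/\hat P=O_P(u^{-d})$. The integer nearest to $\log\hat P/\log u$ therefore equals $d$ with probability approaching one.

The number of blocks is five when $d=1$ and $r=2$, but it grows quickly with $d$ and $r$. Our results are asymptotic, and we have not studied finite-sample performance.

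## 5 Conclusion

Once the unit effects can be recovered from the outcome equation, $\sqrt{NT}$ inference in (1) needs no model for the covariates. It needs them to be non-collinear at a rank $R$ with $R^{p/d}\gg\sqrt{NT}$, and no smaller rank will do.

We have not shown that the second term of (3), or condition (8), is necessary. We also do not cover the case, considered by Freeman and Kristensen (2026b) and Chen and Freeman (2026), in which the derivative of $a\mapsto g(a,\cdot)$ loses rank on a null set.

## A Proofs

### A.1 Proof of the Section 2 result

**Proof of Theorem 1.** Let $k$ be the power of two in $[4R,8R)$. Let $\Theta$ be a $k\times k$ Hadamard matrix, so that $\Theta_{jl}=\pm1$ and $\Theta'\Theta=k\mathbb I$.

Take $k$ non-overlapping cubes of side $1/\lceil k^{1/d}\rceil$ in $[0,1]^d$. Let $\psi_1,\dots,\psi_k$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported inside its cube and equals one on the concentric cube of half the side. Define $\chi_1,\dots,\chi_k$ on $[0,1]^{d_\gamma}$ in the same way, and put
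$$
x(a,\gamma)=\sum_{j,l}\Theta_{jl}\psi_j(a)\chi_l(\gamma).
$$
The summands have disjoint supports, so $|x|\le1$ and $\|x\|_{C^p}\le CR^{p/d}$. In particular, Assumption 4(i) holds.

Call $j$ *full* if its inner cube contains at least half its expected number of the $\alpha_i$. That expectation is at least $4^{-d}N/k$, which exceeds 32 for small $c_0$. By Chebyshev's inequality, each $j$ is full with probability at least $7/8$. These events are non-positively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So, with probability approaching one, at least $3k/4$ indices are full. The same holds for the time effects.

The nonzero singular values of $X$ are those of $D_\alpha\Theta D_\gamma$, where $D_\alpha^2=\mathrm{diag}(\sum_i\psi_j(\alpha_i)^2)$ and $D_\gamma^2=\mathrm{diag}(\sum_t\chi_l(\gamma_t)^2)$. Consider the vectors $v$ supported on full time indices for which $\Theta D_\gamma v$ is supported on full unit indices. They form a subspace of dimension at least $k/2$, on which
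$$
|D_\alpha\Theta D_\gamma v|^2\ge c\,(N/k)\,k\,(T/k)\,|v|^2 .
$$
The squared singular values after the first $R$ thus sum to at least $(k/4)\,cNT/k$. This gives Assumption 4(ii).

Since $\|bx\|_{C^p}\le Cc_1$, Assumption 2 holds for $g-bx$ when $c_1$ is small. With the same errors, the two models give the same $Y$. This proves (a).

For (b), let $t_0\ge t_1$ be the $t$-ratios centred at $\beta_0$ and $\beta_0+b$. If both are asymptotically standard normal, the nonnegative variable $\arctan t_0-\arctan t_1$ has mean tending to zero. By tightness, $t_0-t_1=o_P(1)$. This difference is $b$ divided by the standard error, so $\sqrt{NT}\,b\to0$. ∎

### A.2 Proofs of the Section 4 results

**Proof of Lemma 1.** Put $R_0=\lfloor\sqrt R\rfloor$. Partition $\Omega$ into at most $R_0$ sets of diameter $O(R_0^{-1/d})$, and replace each $\alpha_i$ by a representative of its set. This gives a matrix $\Gamma^*$ of rank at most $R_0$ with $\|\Gamma-\Gamma^*\|_F=O_P(\sqrt{NT}R_0^{-1/d})$.

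Let $\hat F$ be the fitted low-rank matrix, and put $D=X\cdot(\hat\beta_{LS}-\beta_0)+\hat F-\Gamma^*$. Assumption 4 gives $\sqrt{NT}|\hat\beta_{LS}-\beta_0|\le C\|D\|_F$, and hence $\|\hat F-\Gamma^*\|_F=O_P(\|D\|_F)$. By optimality,
$$
\|D\|_F^2\le2\langle D,\varepsilon+\Gamma-\Gamma^*\rangle\le O_P(\|D\|_F)\big\{1+\sqrt{R_0}\,\|\varepsilon\|+\|\Gamma-\Gamma^*\|_F\big\}.
$$
Therefore $|\hat\beta_{LS}-\beta_0|=O_P(\sqrt{R_0/(N\wedge T)}+R_0^{-1/d})=O_P(R^{-1/(4d)})$. ∎

**Reduction to independent blocks.** A round with nonrandom $\bar\beta$ uses the errors only on the $2(L+2)$ rectangles $\{1,\dots,J\}\times\mathcal T_\ell$ and $\mathcal N\times\mathcal T_\ell$. Apply the definition of the mixing coefficient first between time blocks and then within each block, as in Yu (1994). Given $\mathcal G$, the joint law of these rectangles is within $o_P(1)$ of the product of their laws in total variation.

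Orders in probability and limits in distribution are the same under both laws. We therefore treat the rectangles as independent given $\mathcal G$.

Let $\mathcal F$ be generated by $\mathcal G$ and the errors of the anchors and the pilot block. The groups, $W_\ell$, $U$, $\Psi$ and $\hat X$ are $\mathcal F$-measurable. Suppose $\ell\ge1$ and the matrices $V_I$ are determined by $\mathcal F$ and the errors in blocks other than $\ell$. The conditional Chebyshev inequality gives
$$
\big\|(\langle V_I,\varepsilon_{I\ell}\rangle)_I\big\|_{\rm g}=O_P(1)\Big(\sum_I\|V_I\|_F^2\Big)^{1/2}. \tag{A.1}
$$

**Proof of Lemma 2.** We use the following fact for functions with values in Euclidean spaces of any dimension:
$$
\|f\|_{C^p}=O_P(1)\ \text{ and }\ f(a)=o_P(1)\text{ for each }a\quad\Longrightarrow\quad|f|_r=o_P(1). \tag{A.2}
$$
Equicontinuity first gives $\sup|f|=o_P(1)$. By the Arzelà–Ascoli theorem, scalar functions in a fixed $C^p$ ball have small $|\cdot|_r$ when their supremum norm is small. Apply this to $v'f$ for all unit vectors $v$.

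(a) The $O_P(1)$ bounds follow from Markov's inequality and Assumptions 2, 3(i) and 4(i).

Put $\kappa(a,a')=\mathbb E[g(a,\gamma_t)g(a',\gamma_t)]$ and $\lambda(a)=J^{-1/2}(\kappa(a,\alpha_j))_{j\le J}$. By the ergodic theorem, or Chebyshev's inequality when $g$ varies, $\mathbf g_\ell(a)'\mathbf g_\ell(a')-\kappa(a,a')=o_P(1)$. Equicontinuity makes this uniform in $(a,a')$.

For fixed $a$, the anchors' errors contribute $O_P(T_\ell^{-1/2})$ to $\lambda_\ell(a)$. The use of $\bar\beta$ contributes $O_P(\sqrt\omega|\bar\beta-\beta_0|)$. Hence $|\lambda_\ell-\lambda|_r=o_P(1)$ by (A.2).

(b) For $a\ne a'$, let $f=\{\kappa(a,\cdot)-\kappa(a',\cdot)\}/|a-a'|$. Assumption 2 gives $\|f\|_{C^p}\le C$ and $f(a)-f(a')\ge c|a-a'|$, so $\sup|\nabla f|\ge c$.

The functions with these two norm bounds form a compact subset of $C^1(\Omega)$ that excludes zero. On this set $\int f^2d\pi_\alpha$ is bounded away from zero, and $J^{-1}\sum_{j\le J}f(\alpha_j)^2$ converges to it uniformly. This proves the bound for $\lambda$. It passes to $\lambda_0$ because $|\lambda_0-\lambda|_r=o_P(1)$ and $\Omega$ is convex.

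(c) Fix $a$ and $u>0$. The number $J_u$ of anchors with $|\alpha_j-a|<u$ diverges. The average of their vectors $T_\ell^{-1/2}(Z_{jt}(\bar\beta))_{t\in\mathcal T_\ell}$ lies in the column space of $W_\ell$. It differs from $\mathbf g_\ell(a)$ by at most $Cu\|\mathbf g_\ell\|_{C^p}+O_P(J_u^{-1/2})+o_P(1)$. Since $u$ is arbitrary, $M_\ell^W\mathbf g_\ell(a)=o_P(1)$. Now use (A.2).

(d) Given $\mathcal G$ and $W_\ell$, Minkowski's inequality bounds the $L^q$ norm of the noise in $\hat\lambda_{\ell i}$ by $C\|W_\ell\|_FT_\ell^{-1/2}$. Its maximum over $i$ is thus $O_P(N^{1/q}T_\ell^{-1/2})$. The term in $b-\beta_0$ is bounded by the Cauchy–Schwarz inequality and Assumption 4(i). ∎

**Conventions and local coordinates.** Consider a regular round and put $\vartheta=\omega^{-1/2}$. Then $\vartheta/\tau\to0$ and $h^{\min\{p-1,1\}}=o(\vartheta)$.

Fix $\epsilon_0>0$. We work on an event of probability at least $1-\epsilon_0$ on which Lemma 2(b) holds, the $O_P$ bounds of Lemma 2 and Assumption 4(i) hold with fixed constants, and the $o_P(1)$ terms of Lemma 2 lie below a deterministic null sequence. Constants may depend on $\epsilon_0$, which is arbitrary. All bounds below are uniform over groups.

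By Lemma 2(d), the pilot proxies have error $O(\vartheta h)$. The effects within a group are therefore within $Ch$ of each other. The effects of distinct selected units are at least $ch$ apart.

For a group of size $n$, let $a_I$ be the mean of its effects. Put $x_i=(\alpha_i-a_I)/h$, and let $D_\ell$ be the Jacobian of $\lambda_\ell$ at $a_I$. The singular values of $D_0$ lie in $[c,C]$, and $D_\ell=D_0+o(1)$. Taylor's theorem gives
$$
y_{0i}=D_0x_i+O(\vartheta). \tag{A.3}
$$

Suppose the $d$th eigenvalue of $S$ is at least $\tau$. This is so for retained groups, since $U'SU$ is a principal submatrix of $\Phi_0'\Phi_0/n$. Let $\Pi$ project onto the orthogonal complement of the range of $D_0$. By (A.3),
$$
\|\Pi U\|=\|\Pi SU(U'SU)^{-1}\|\le C\vartheta/\tau\to0 .
$$
So $U'D_0$ has singular values in $[c,C]$. If $P$ is the $n\times Q$ matrix of monomials in $x_i$, then entrywise
$$
\Phi_0=PG_0+O(\vartheta). \tag{A.4}
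$$
Here $G_0$ represents the substitution $x\mapsto U'D_0x$ on polynomials. It is block diagonal by degree, and both $G_0$ and $G_0^{-1}$ are bounded.

**Proof of Lemma 3.** Separation of the selected units gives at most $Ch^{-d}$ groups. Since $Nh^d\ge\omega^d$, (4) gives $\sum_In_I^2=O_P(N^2h^d)=o_P(N^2)$.

Fix $\zeta\in(0,1)$. If $P'P/n\ge\zeta\mathbb I$, then by (A.3) the $d$th eigenvalue of $S$ is at least $c\zeta-C\vartheta$. This eventually exceeds $\tau$, and (A.4) then shows that the group is retained.

A discarded group therefore admits a polynomial $f$ of degree at most $r$, with unit coefficient vector, such that $n^{-1}\sum_if(x_i)^2<\zeta$. At least half its members have $|f(x_i)|\le\sqrt{2\zeta}$.

Partition $\mathbb R^d$ into cubes of side $u=\sqrt\zeta\,h$. After rescaling, each cube that contains such a member lies in the set $\{x:|x|\le C,\ |f(x)|\le C\sqrt\zeta\}$. Let $v(\zeta)$ be the supremum of the volume of this set over all such $f$. Nonzero polynomials vanish on null sets and the unit sphere of coefficients is compact, so $v(\zeta)\to0$ as $\zeta\to0$.

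Over all groups, these members occupy at most $Ch^{-d}v(\zeta)\zeta^{-d/2}=Cv(\zeta)u^{-d}$ cubes. By the Cauchy–Schwarz inequality and (4), the number of discarded units, restricted to our event, has expectation at most
$$
C\{v(\zeta)u^{-d}(N+N^2u^d)\}^{1/2}=CN\sqrt{v(\zeta)}\,(1+o(1)).
$$
Let $\zeta\to0$. ∎

For the next lemma, let $\bar z$ be the factors obtained by replacing each $\hat\lambda_{\ell i}(b)$ by $\lambda_\ell(\alpha_i)$, with $U$ unchanged. Call $z$ *admissible* if every entry of $z-\bar z$ is at most $C_1\vartheta$ in absolute value. By Lemma 2(d), we can choose $C_1$ so that $z(b)$ is admissible whenever $|b-\beta_0|\le\vartheta h$.

**Lemma A.1.** *The following hold uniformly over retained groups, blocks $\ell\ge1$ and admissible $z,\tilde z$.*

*(a) $\|A(z)-M_I\|=o(1)$.*

*(b) For a vector function $f$ on $\Omega$, the matrix with rows $f(\alpha_i)'$, $i\in I$, equals $\Phi(\bar z)\Lambda+E$, where $\|E\|_F\le C\sqrt n\,h^p\|f\|_{C^p}$. Each row of $\Lambda$, except that of the constant monomial, has norm at most $Ch|f|_r$. This also holds when all factors are taken from block $0$.*

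*(c) The matrix $\mathcal R(z)=A(z)\Gamma_{I\ell}M_\ell^W$ satisfies*
$$
\|\mathcal R(\bar z)\|_F\le C\sqrt{nT}\,h^p,\qquad \|\mathcal R(z)-\mathcal R(\tilde z)\|_F\le o(1)\,h\sqrt T\,|z-\tilde z|.
$$

**Proof.** (a) As in (A.3), $z_i^s=[U'D_{\ell(s)}x_i]_{j(s)}+O(\vartheta)$. Hence $\Phi(z)=PG+O(\vartheta)$ entrywise, where $G=G_0+o(1)$ is block diagonal by degree. By (A.4),
$$
\Phi(z)=\Phi_0G_0^{-1}G+E_1,\qquad\|E_1\|\le C\vartheta\sqrt n .
$$
Since $\Psi'\Phi_0=\mathbb I$ and $\|\Psi\|\le(n\tau)^{-1/2}$, we get $\Psi'\Phi(z)=\mathbb I+o(1)$. Substituting $\Phi=\Phi_0\Psi'\Phi+M_IE_1$ into (5) gives
$$
A(z)=\det(\Psi'\Phi)M_I-M_IE_1\,\mathrm{adj}(\Psi'\Phi)\Psi' .
$$
The determinant is $1+o(1)$, and the last term has norm $O(\vartheta\tau^{-1/2})$.

(b) A column of $\Phi(\bar z)$ of degree $k$ has entries $h^{-k}\varphi(\alpha_i)$. The function $\varphi$ is a product of $k$ functions $[U'\{\lambda_{\ell(s)}(\cdot)-\bar\lambda_{\ell(s)}\}]_{j(s)}$, where $\bar\lambda_\ell$ is the group mean of $\lambda_\ell(\alpha_i)$. Thus $\|\varphi\|_{C^p}\le C$.

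Consider the $Q\times Q$ matrix of Taylor coefficients of these $Q$ functions at $a_I$, up to order $r$. Replacing each $\bar\lambda_\ell$ by $\lambda_\ell(a_I)$ changes it by $O(h)$. After that replacement it is block triangular by degree, with bounded entries and the diagonal blocks of $G$. The original matrix therefore has a bounded inverse.

So some combination of the functions $\varphi$, with vector coefficients of norm at most $C|f|_r$, has the same Taylor polynomial as $f$. The difference is at most $Ch^p\|f\|_{C^p}$ at each member of the group. The rows of $\Lambda$ are these coefficients multiplied by $h^k$. The argument does not use that the blocks are distinct.

(c) Apply (b) to $f=M_\ell^W\mathbf g_\ell$. By Lemma 2(c), the non-constant rows of $\Lambda$ have norm $o(h)$. Since $A(z)\Phi(z)=0$,
$$
\mathcal R(z)=\sqrt{T_\ell}\,A(z)\big[\{\Phi(\bar z)-\Phi(z)\}\Lambda+E\big].
$$
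This gives the first bound.

The constant column of $\Phi(\bar z)-\Phi(z)$ is zero, so the bracket has Frobenius norm at most $C\sqrt n\,\vartheta h$. The factors have bounded entries, so $\|\Phi(z)-\Phi(\tilde z)\|_F\le C|z-\tilde z|$. The determinant and adjugate are Lipschitz on bounded sets, which yields
$$
\|A(z)-A(\tilde z)\|\le C\big(\|\Psi\|+\sqrt n\,\|\Psi\|^2\big)|z-\tilde z|\le C\tau^{-1}n^{-1/2}|z-\tilde z| .
$$
Together, these bounds give $\|\mathcal R(z)-\mathcal R(\tilde z)\|_F\le\sqrt T\,\{C\vartheta h/\tau+o(h)\}\,|z-\tilde z|$. ∎

**Proof of Lemma 4.** It suffices to treat one block $\ell$. Use $Z(b)=\Gamma+\varepsilon-X\cdot(b-\beta_0)$ and $\hat X_{I\ell}=M_I\hat X_{I\ell}M_\ell^W$. Define the block's contribution to $B_I$ as $\langle\hat X_{I\ell},\mathcal R(\bar z)\rangle$. Its contribution to $e_I(b)$ is then the sum of
$$
\begin{aligned}
e_I^1&=-\big\langle\hat X_{I\ell},\{A(z(b))-M_I\}\,X_{I\ell}\cdot(b-\beta_0)\big\rangle,&
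e_I^2&=\big\langle\hat X_{I\ell},\mathcal R(z(b))-\mathcal R(z(\beta_0))\big\rangle,\\
e_I^3&=\big\langle\hat X_{I\ell},\mathcal R(z(\beta_0))-\mathcal R(\bar z)\big\rangle,&
e_I^4&=\big\langle\{A(z(b))-M_I\}'\hat X_{I\ell},\varepsilon_{I\ell}\big\rangle .
\end{aligned}
$$
The bound on $\xi$ is (A.1). The bound on $B$ follows from Lemma A.1(c) and the Cauchy–Schwarz inequality. For the remaining terms we treat one covariate at a time.

*Terms $e^1$ and $e^2$.* We have $\|X_{I\ell}\|_F\le C\sqrt{n_IT}$ and $|z(b)-z(\beta_0)|\le C\sqrt{n_I}\,|b-\beta_0|/h$. Lemma A.1 gives
$$
|e_I^1|+|e_I^2|\le o(1)\,\|\hat X_{I\ell}\|_F\sqrt{n_IT}\,|b-\beta_0| .
$$
Summing over groups gives $o(1)\|\hat X\|_F\sqrt{NT}\,|b-\beta_0|$.

*Term $e^3$.* Pass from $\bar z$ to $z(\beta_0)$ one factor at a time. All intermediate points are admissible. By Section 2.3, $\mathcal R$ is linear in each factor. The change at step $s$ is therefore exactly $v_I'\{z^s(\beta_0)-\bar z^s\}$, where $v_I$ is determined by $\mathcal F$ and the blocks $\ell(1),\dots,\ell(s-1)$. The Lipschitz bound in Lemma A.1(c) gives $|v_I|\le o(1)\,h\sqrt T\,\|\hat X_{I\ell}\|_F$.

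Let $\tilde v_I$ be $v_I$ minus its mean, and let $u$ be column $j(s)$ of $U$. The change equals $\langle V_I,\varepsilon_{I\ell(s)}\rangle$ with
$$
V_I=h^{-1}T_{\ell(s)}^{-1/2}\,\tilde v_I\,(W_{\ell(s)}u)',\qquad\|V_I\|_F\le o(1)\,\|\hat X_{I\ell}\|_F .
$$
Applying (A.1) to each of the $L$ steps gives $\|e^3\|_{\rm g}=o_P(\|\hat X\|_F)$.

*Term $e^4$.* The matrix $A(z(b))$ does not involve the errors on $\mathcal N\times\mathcal T_\ell$. For $b=\beta_0+\vartheta hx$ with fixed $|x|\le1$, (A.1) and Lemma A.1(a) give $\|e^4\|_{\rm g}=o_P(\|\hat X\|_F)$. As a function of $x$, $e^4$ is a polynomial of degree at most $L$. Lagrange interpolation on a fixed finite grid in the unit ball makes the bound uniform in $x$. ∎

**Proof of Theorem 2.** *Step 1: the matrix $H$.* Consider a regular round and a unit vector $\delta$. Let $X^\circ$ equal $X\cdot\delta$ on the retained groups in blocks $\ell\ge1$, and zero elsewhere.

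This deletes $o_P(N)$ rows and $o(T)$ columns. By Assumption 4(i), $\|X\cdot\delta-X^\circ\|_F=o_P(\sqrt{NT})$ uniformly in $\delta$. The matrix $X^\circ-\hat X\cdot\delta$ has rank at most $O_P(h^{-d})+(L+1)J=o_P(R)$. Assumption 4(ii) now gives $H\ge cNT\,\mathbb I$ with probability approaching one. Also $\|\hat X\|_F\le\|X\|_F=O_P(\sqrt{NT})$.

*Step 2: one regular round.* Put $\delta^*=H^{-1}\sum_I(\xi_I+B_I)$. Then $\delta^*=O_P((NT)^{-1/2}+h^p)=o_P(\vartheta h)$. By Lemma 4, there is a single $\kappa^*=o_P(1)$ such that the iterates of (6) satisfy
$$
|b_{j+1}-\beta_0-\delta^*|\le\kappa^*\{(NT)^{-1/2}+|b_j-\beta_0|\}
$$
whenever $|b_j-\beta_0|\le\vartheta h$.

With probability approaching one, $\kappa^*\le1/3$ and all iterates stay in this ball. Induction then gives $|b_j-\beta_0|\le2|\delta^*|+(NT)^{-1/2}+3^{-j}$. The output of the round is therefore
$$
\beta_0+\delta^*+o_P\big(|\delta^*|+(NT)^{-1/2}\big). \tag{A.5}
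$$

*Step 3: all rounds.* The tuning satisfies $h_{k+1}\ge h_k^\theta$ with $\theta<p$, and $h_k\ge\omega T^{-1/2}$. Since $\bar h$ is polynomially small and $\omega\le\log N$, we eventually have $\mu_k\le h_k/\omega$ for every $k$.

Suppose the estimate entering round $k$ has error $o_P(\mu_k)$. For $k=1$ this is Lemma 1. The probability that $\beta_0$ lies within $\epsilon\mu_k$ of a rounding boundary is at most $2K\epsilon$. Hence, with probability approaching one, $\bar\beta$ is the grid point nearest to $\beta_0$.

Given $\upsilon_k$, that point is nonrandom and defines a regular round. By (A.5), the output has error $O_P(h_k^p+(NT)^{-1/2})=o_P(\mu_{k+1})$. Induction over the fixed number of rounds proves (a), since $h_{k^*}=\omega\bar h$.

*Step 4: studentisation.* Under the conditions of (b), the $\xi_I$ are independent given $\mathcal F$. They have mean zero and fourth moments at most $C\|\hat X_I\|_F^4$. Their total conditional variance $\Sigma^*$ satisfies $cH\le\Sigma^*\le CH$. By Lemma 3 and Step 1,
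$$
\frac{\sum_I\|\hat X_I\|_F^4}{\|\hat X\|_F^4}\le\frac{\max_I\|\hat X_I\|_F^2}{\|\hat X\|_F^2}=O_P\big(\max_In_I/N\big)=o_P(1).
$$
Lyapunov's theorem, applied given $\mathcal F$, shows that $H^{-1}\sum_I\xi_I$ is asymptotically standard normal after scaling by $(H^{-1}\Sigma^*H^{-1})^{-1/2}$. Chebyshev's inequality gives $\sum_I\xi_I\xi_I'=\Sigma^*+o_P(\|\hat X\|_F^2)$.

Under (3), $\hat\beta-\beta_0=O_P((NT)^{-1/2})$. Lemma 4 and the last display then give $\sum_I|m_I(\hat\beta)-\xi_I|^2=o_P(NT)$. Thus $\hat V=H^{-1}\Sigma^*H^{-1}+o_P((NT)^{-1})$, and (b) follows from (7). ∎

**Proof of Corollary 1.** Let $\Gamma_X=(g_X(\alpha_i,\gamma_t))$. For any $\epsilon>0$, approximate $g_X$ within $\epsilon$ in $L^2(\pi_\alpha\otimes\pi_\gamma)$ by a finite sum of products of a Lipschitz function of $a$ and a bounded function of $\gamma$. Its matrix $\Gamma_X^*$ has bounded rank and bounded entries, and $\mathbb E\|\Gamma_X-\Gamma_X^*\|_F^2\le\epsilon^2NT$.

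For a unit vector $\delta$, the squared distance from $\eta\cdot\delta$ to the matrices of rank $R+O(1)$ is at least
$$
\|\eta\cdot\delta\|_F^2-\{R+O(1)\}\|\eta\cdot\delta\|^2=NT\{\delta'\Omega_X\delta+o_P(1)\}.
$$
Since $\epsilon$ is arbitrary, Assumption 4(ii) follows. By Step 3 above, we may treat the last round as regular.

Next we show that $\|\hat X-\eta\|_F=o_P(\sqrt{NT})$. There are three contributions.

- The matrix $M_I$ annihilates constants, and groups have diameter $O_P(h)$. The approximation by $\Gamma_X^*$ shows that the projected $\Gamma_X$ has norm $o_P(\sqrt{NT})$.
- The projections change $\eta$ by a matrix of rank $o_P(R)$ and operator norm $O_P(\sqrt{N\vee T})$.
- On the deleted rows and columns, $\eta=X-\Gamma_X$ has norm $o_P(\sqrt{NT})$, by Assumption 4(i) and the same approximation.

Hence $H/(NT)\to^P\Omega_X$. Also $\langle\hat X-\eta,\varepsilon\rangle=o_P(\sqrt{NT})$. This follows from (A.1) on $\mathcal N\times\mathcal T_\ell$ for $\ell\ge1$, and from Assumption 3(i) on the remaining cells, where $\hat X=0$. Part (a) now follows from (7).

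For (b), by (A.5) it suffices to show that
$$
\sum_IB_I=\sum_{I,\ell}\langle M_I\Gamma_{X,I\ell},\mathcal R(\bar z)\rangle+\sum_{I,\ell}\langle\eta_{I\ell},M_I\mathcal R(\bar z)\rangle=o_P(\sqrt{NT}).
$$
In the last round, $h=\omega\bar h$ and $\mu=\omega\{h^p+(NT)^{-1/2}\}$.

Apply Lemma A.1(b) to each component of $T_\ell^{-1/2}(g_X(\cdot,\gamma_t))_{t\in\mathcal T_\ell}$, with all factors from block $0$. By Lemma 2(d), the resulting monomials differ from $\Phi_0$ by $O_P(\sqrt\omega(\sigma+\mu)/h)$ entrywise. As $M_I\Phi_0=0$, uniformly in $I$,
$$
\|M_I\Gamma_{X,I\ell}\|_F\le O_P(1)\sqrt{n_IT}\,\{h^p+\sqrt\omega(\sigma+\mu)\}.
$$
With Lemma A.1(c), the first sum is $O_P(NT\omega^{2p+2}\bar h^p(\bar h^p+\sigma))$. By (8), this is $o_P(\sqrt{NT})$.

In the second sum, the matrices $M_I\mathcal R(\bar z)$ depend only on the effects and on $(\eta,\varepsilon)$ for the anchors and the pilot block. Their total Frobenius norm is $O_P(\sqrt{NT}h^p)$. Apply the reduction to independent blocks to $(\eta,\varepsilon)$, given the effects. Chebyshev's inequality then bounds the second sum by $O_P(\sqrt{NT}h^p)=o_P(\sqrt{NT})$. ∎

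**Proof of Corollary 2.** Under the null the round is regular, and Lemma 4 does not use Assumption 4(ii). With (3), it gives $\|m(\beta_0)-\xi\|_{\rm g}=o_P(\|\hat X\|_F)$. The condition on $\max_I\|\hat X_I\|_F$ supplies the Lyapunov bound in Step 4 of the proof of Theorem 2. Hence $\sum_I\xi_I/\sqrt{\Sigma^*}\to^dN(0,1)$ and $\sum_I\xi_I^2/\Sigma^*\to^P1$. Since $\Sigma^*\ge c\|\hat X\|_F^2$, the result follows. ∎
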